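# The exact linear regret of the Extended Kalman Filter in online logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vilmarest and Wintenberger proved a logarithmic adversarial regret bound for the Semi-Online Step (SOS), a parameter-free algorithm with quadratic running time. They asked whether the bound extends to the Extended Kalman Filter (EKF). We show that the EKF has linear regret against every ball of comparators, and we determine the exact rate in every dimension $d\ge2$. The rate is equivalent to $B^4/192$ for a small radius $B$ and tends to $\log 2$ for a large one. Our formula covers a class of recursions with rank-one updates and gives a converse to the analysis of the Online Newton Step: either the algorithm's paraboloids lie below the loss, or its regret is linear. Hence no member of the class is parameter-free. We also show that SOS needs $\Omega(n^2/\log n)$ of its Hessian evaluations to keep a logarithmic regret.

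## 1 Introduction

In online logistic regression, a learner holds a parameter $\theta_t\in\mathbb R^d$, receives $X_t\in\mathbb R^d$ and $y_t\in\{-1,1\}$, and pays $\ell(\theta_t^Tx_t)$, where $x_t=y_tX_t$ and $\ell(z)=\log(1+e^{-z})$. Its regret against a comparator $\theta$ is
$$R_n(\theta)=\sum_{t=1}^n\big(\ell(z_t)-\ell(u_t)\big),\qquad z_t=\theta_t^Tx_t,\quad u_t=\theta^Tx_t .$$
We call $z_t$ and $u_t$ the margins. The data are arbitrary subject to $\|X_t\|\le1$. We write $\sigma(z)=1/(1+e^{-z})$, so that $\ell'(z)=-\sigma(-z)$ and $\ell''=\sigma'$.

Against $\|\theta\|\le B$, gradient descent has regret $O(B\sqrt n)$ (Zinkevich, 2003). The Online Newton Step (ONS) of Hazan et al. (2007) has regret $O(\log n)$, provided its step size is tuned so that certain paraboloids lie below the loss. Improper predictions improve the dependence on $B$ (Foster et al., 2018a; Jézéquel et al., 2020). The polynomial lower bounds of Hazan et al. (2014) apply to all proper algorithms, but only up to horizons exponential in $B$.

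The EKF (Fahrmeir, 1992) needs no step size. It preconditions the gradient by the sum of the past Hessians, each evaluated once, when its observation arrives. De Vilmarest and Wintenberger (2019) introduced SOS, which re-evaluates all these Hessians at every step. They proved that its adversarial regret is $O(\log n)$, with a constant depending on the size of its iterates, and left the corresponding bound for the EKF open. The later guarantees that we know of assume stochastic labels. They cover truncated filters (Bercu et al., 2020; de Vilmarest and Wintenberger, 2021), warm-started filters (Lee et al., 2026) and other approximate posteriors (Ohn, 2026).

We first show that the recomputation in SOS is almost all necessary. On one explicit sequence, every schedule of $W$ Hessian evaluations has regret at least $cn^2/W-C\log n$. This is tight up to a logarithmic factor. The EKF is the case $W=n$, so the open question has a negative answer.

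Our main result is the exact worst-case regret per round of the EKF. It is the value of a moment problem with a single $2\times2$ matrix constraint. When the margins are bounded, the same formula applies to a class of recursions that includes unprojected ONS, the online Laplace approximation and assumed density filtering. Within this class, the paraboloid condition of Hazan et al. (2007) is necessary for sublinear regret. In all our lower bounds the iterates are bounded uniformly in $n$, so constants depending on the iterates cannot restore a logarithmic bound.

The upper bound is a matrix version of the potential argument of Hazan et al. (2007), which de Vilmarest and Wintenberger (2019, 2021) adapted to the EKF. The new step is a construction showing that this argument loses only $o(n)$. Exactness of quadratic certificates is a familiar idea in robust control (Megretski and Treil, 1993), and Gram matrices are used to compute worst cases in performance estimation (Drori and Teboulle, 2014). Foster et al. (2018b) show that potentials are necessary for a regret bound to be achievable by some algorithm, whereas our converse concerns a given algorithm. Barakat et al. (2026) obtain linear regret by steering the iterates of gradient descent on non-convex losses.

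Section 2 treats SOS. Section 3 states the results on the EKF and Section 4 proves them. Section 5 discusses their limits. Throughout, the algorithms start from $\theta_1=0$ and $P_1=p_1I$, for an arbitrary fixed $p_1>0$.

## 2 Semi-Online Step with fewer evaluations

### 2.1 Between SOS and the EKF

> **Algorithm 1: Lazy Semi-Online Step.** At each time $t=1,2,\ldots$
>
> 1. Choose a set $I_t\subseteq\{1,\ldots,t\}$ containing $t$.
> 2. For $s\le t$, let $\tau(s,t)$ be the last time $r\le t$ with $s\in I_r$, and let $\omega_{s,t}=\ell''(\theta_{\tau(s,t)}^Tx_s)$.
> 3. Set $P_{t+1}^{-1}=P_1^{-1}+\sum_{s\le t}\omega_{s,t}x_sx_s^T$ and $\theta_{t+1}=\theta_t+\sigma(-z_t)P_{t+1}x_t$.

Each element of $I_t$ costs one rank-one update, so we measure the work by $W=\sum_{t\le n}|I_t|$. The choice $I_t=\{t\}$ gives the EKF, with $W=n$. The choice $I_t=\{1,\ldots,t\}$ gives SOS, with $W=n(n+1)/2$.

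### 2.2 The lower bound and its proof

**Theorem 1.** *Let $d\ge1$ and $B>0$. There are constants $c,C>0$, depending only on $B$ and $p_1$, with the following property. For every large $n$, there are a data sequence and a comparator $\|\theta\|\le B$ such that, for all sets $I_1,\ldots,I_n$, Algorithm 1 satisfies*
$$R_n(\theta)\ge c\,\frac{n^2}{W}-C\log n,\qquad \max_{t\le n+1}\|\theta_t\|\le C .$$

The sequence does not depend on the sets. They may therefore be adaptive, random, or chosen with knowledge of the future.

**Proof.** We use a single coordinate. Let
$$\lambda_0=\sup_{t\ge1}\big\{(t+1)^{2/3}(2+\log t)-t/4\big\}\in(1,\infty),$$
and fix $\xi\in(0,1]$ such that $\lambda=1/(p_1\xi^2)\ge\lambda_0$. Put $\delta=\min(1/50,B\xi/10)$ and $j=\lfloor\delta n\rfloor$. Let $m$ be the even number in $\{n-3j-1,n-3j\}$. The data are
$$X_t=\xi,\qquad y_t=(-1)^{t-1}\ \text{ for }t\le m,\qquad y_t=1\ \text{ for }t>m .$$
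The first $m$ labels keep the iterate near $0$, where the curvature is largest. The remaining labels move it away. Old weights are then too large, and the steps are too short.

Write $a_t=\xi\theta_t$ and $b_t=(1+y_t)/2$. The recursion becomes
$$\Delta_t:=a_{t+1}-a_t=\frac{b_t-\sigma(a_t)}{H_t},\qquad H_t=\lambda+\sum_{s\le t}\omega_{s,t}. \tag{1}$$
Below, $n$ is large and $c,C$ may change from line to line. The next two lemmas are proved in Appendix A.

**Lemma 2.** *We have $|a_t|\le t^{-2/3}$ for $t\le m+1$, and $|a_{m+1}|\le(2+\log m)/(\lambda+m/4)$. For $m<t\le n$, we have $1/n\le\Delta_t\le6/m$ and $|a_{t+1}|\le1$.*

**Lemma 3.** *Let $E_t=\sum_{s\le t}(\omega_{s,t}-\sigma'(a_t))$. Then $E_t\ge-1/4$ for $m<t\le n$, and*
$$\sum_{t=m+j+1}^{m+2j}\Big(E_t+\frac14\Big)\ge c\,\frac{n^3}{W}-Cn .$$

Following the original analysis of SOS, we track the gradient of the regularized past loss,
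$$S_t=(t-1)\sigma(a_t)+\lambda a_t-N_t,\qquad N_t=\sum_{s<t}b_s .$$
For $m<t\le n$, equation (1), Taylor's formula and the two lemmas give
$$S_{t+1}-S_t=t\big(\sigma(a_{t+1})-\sigma(a_t)\big)+(\lambda-H_t)\Delta_t\le-E_t\Delta_t+t\Delta_t^2\le-\frac{E_t+1/4}{n}+\frac Cn .$$
Lemma 2 also gives $|S_{m+1}|\le2+\log m$. Summing and applying Lemma 3, we obtain
$$S_t\le C\log n-c\,\frac{n^2}{W}\,\mathbf 1\{t>m+2j\},\qquad m<t\le n. \tag{2}$$

Let $\pi_t=N_t/(t-1)$. Since $-\log r\ge1-r$,
$$\ell(a_t)+\log\pi_t=-\log\frac{\sigma(a_t)}{\pi_t}\ge\frac{\lambda a_t-S_t}{N_t},\qquad t>m .$$
Here $m/2\le N_t\le n$, and at least $j$ times satisfy $m+2j<t\le n$. Thus (2) implies
$$\sum_{t>m}\ell(a_t)\ge-\sum_{t>m}\log\pi_t+c\,\frac{n^2}{W}-C\log n. \tag{3}$$
In the first phase, the inequality $\ell(z)\ge\log2-z/2$ gives
$$\sum_{t\le m}\ell(y_ta_t)\ge m\log2+\frac12\sum_{t<m,\ t\text{ odd}}\Delta_t\ge m\log2. \tag{4}$$

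It remains to bound the loss of the comparator. Let $\mathcal L_t(a)=\sum_{s\le t}\ell(y_sa)$. For $t>m$, the minimizer of $\mathcal L_{t-1}$ satisfies $\sigma(a)=\pi_t$, so $\min\mathcal L_t\le\min\mathcal L_{t-1}-\log\pi_t$. Hence
$$\min\mathcal L_n\le m\log2-\sum_{t>m}\log\pi_t .$$
The minimum is attained at $a^*=\log(1+2(n-m)/m)\in[0,B\xi]$. With $\theta=a^*/\xi$, the regret bound follows from (3) and (4). Lemma 2 gives $|\theta_t|\le1/\xi$. ∎

A threshold rule, similar to the relinearization rule of Kaess et al. (2012), nearly matches Theorem 1. The proof is in Appendix A.

**Proposition 4.** *Let $\varepsilon>0$, and let $I_t$ consist of $t$ and all $s<t$ with $|(\theta_t-\theta_{\tau(s,t-1)})^Tx_s|>\varepsilon$. If $n\ge2$ and $\max_{t\le n+1}\|\theta_t\|\le D_\theta$, then for all $\|\theta\|\le B$,*
$$W\le n+\frac{Cn\sqrt{\log n}}{\varepsilon},\qquad R_n(\theta)\le C\big(\log n+\varepsilon n\sqrt{\log n}\big),$$
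*where $C$ depends only on $d,p_1,B,D_\theta$.*

For bounded iterates, a budget $W\in[2n,n^2]$ therefore suffices for regret $O(n^2\log n/W)$. Neither result counts the cost of choosing $I_t$.

## 3 Extended Kalman Filter

### 3.1 Discussion of the class of recursions

We analyze the EKF as one member of the following class.

> **Algorithm 2: Rank-one recursion with coefficients $w,q$.** At each time $t=1,2,\ldots$
>
> 1. Compute $h_t=x_t^TP_tx_t$, $w_t=w(z_t,h_t)$ and $q_t=q(z_t,h_t)$.
> 2. Set $P_{t+1}^{-1}=P_t^{-1}+w_tx_tx_t^T$ and $\theta_{t+1}=\theta_t+q_tP_{t+1}x_t$.

**Assumption 1.** *The functions $w$ and $q$ are positive and locally Lipschitz on $\mathbb R\times[0,\infty)$.*

We abbreviate $w(z,0)$ and $q(z,0)$ to $w(z)$ and $q(z)$. The following algorithms satisfy the assumption.

- The EKF has $q=-\ell'$ and $w=\ell''$. The damped EKF has $w=\gamma\ell''$ instead.
- Unprojected ONS with step size $1/\gamma$ has $q=-\ell'$ and $w=\gamma\ell'^2$.
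- The online Laplace approximation has $w=\ell''(z^+)$ and $q=-(1+hw)\ell'(z^+)$, where $z^+$ solves $z^++h\ell'(z^+)=z$.
- Assumed density filtering (Opper, 1998) has $w=-\phi''/(1+h\phi'')$ and $q=\phi'/(1+h\phi'')$. Here $\phi=\log\mathbb E\,\sigma(z+\sqrt h\,Z)$ with $Z$ standard normal, and derivatives are taken in $z$. Strict log-concavity of $\sigma$ puts the posterior variance $h(1+h\phi'')$ in $(0,h)$ for $h>0$, which gives positivity.

At $h=0$, the last two algorithms have the coefficients of the EKF.

For $B>0$ and $D\in(0,\infty]$, let $\mathcal R_n(B,D)$ be the supremum of $R_n(\theta)$ over $\|\theta\|\le B$ and over the sequences on which $\max_{t\le n}|z_t|\le D$. This $D$ is the quantity that appears in the bounds of de Vilmarest and Wintenberger (2019). Taking $D=\infty$ gives the ordinary worst-case regret.

### 3.2 The exact regret

Let $K=\{(z,u)\in\mathbb R^2:|z|\le D,\ |u|\le B\}$, and define
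$$f(z,u)=\ell(z)-\ell(u),\qquad A(z,u)=\begin{pmatrix}w(z)z^2+2q(z)z&(w(z)z+q(z))u\\(w(z)z+q(z))u&w(z)u^2\end{pmatrix}.$$
For a finitely supported probability measure $\mu$ on $K$, write $\mu(f)$ and $\mu(A)$ for the means of $f$ and $A$. Call $\mu$ *feasible* if $\mu(A)\succeq0$, and set
$$\Psi(B,D)=\sup\{\mu(f):\mu\text{ feasible}\}.$$
This number depends neither on $d$ nor on $p_1$. It is nonnegative, because the point mass at $(0,0)$ is feasible.

**Theorem 5.** *Let Assumption 1 hold, let $d\ge2$, and let $B,D\in(0,\infty)$.*

*(a) There is a constant $C$, independent of $n$ and $d$, such that*
$$\mathcal R_n(B,D)\le n\Psi(B,D)+Cd\log(1+n).$$

*(b) For every $\rho<\Psi(B,D)$ there is $D_\theta<\infty$ such that, for all large $n$, some sequence and some $\|\theta\|\le B$ satisfy*
$$R_n(\theta)\ge\rho n,\qquad\max_{t\le n}|z_t|\le D,\qquad\max_{t\le n+1}\|\theta_t\|\le D_\theta .$$
*In particular, $\mathcal R_n(B,D)/n\to\Psi(B,D)$.*

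*(c) For the EKF, the limit also holds without restriction on the margins:*
$$\lim_{n\to\infty}\frac{\mathcal R_n(B,\infty)}{n}=\Psi(B,\infty).$$

The next proposition, proved in Appendix B, evaluates this rate.

**Proposition 6.** *For the EKF, $0<\Psi(B,\infty)<\log2$ for every $B>0$. Moreover,*
$$\Psi(B,\infty)\sim\frac{B^4}{192}\quad(B\to0),\qquad\log2-\Psi(B,\infty)\sim\frac{2\log B}{B}\quad(B\to\infty).$$

Always predicting probability $1/2$ costs $\log2$ per round. For large $B$, the worst-case regret of the EKF is therefore almost that of a learner who ignores the data. By part (b), the same lower bounds hold for the Laplace and assumed density filters.

The formula also identifies the recursions that have small regret.

**Corollary 7.** *Under the hypotheses of Theorem 5, the following are equivalent.*

1. *$\mathcal R_n(B,D)=o(n)$.*
2. *$\mathcal R_n(B,D)=O(\log n)$.*
3. *There is $\eta\ge0$ such that*
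$$\ell(u)\ge\ell(z)-\eta\,q(z)(u-z)+\frac\eta2\,w(z)(u-z)^2\qquad\text{for all }(z,u)\in K. \tag{5}$$

*These conditions fail, for every $D>0$, as soon as $B\ge2q(0)/w(0)$.*

Thus every fixed recursion of the class has linear regret against a large enough ball. In this sense, none of them is parameter-free.

When $q=-\ell'$, tangency at $z=u=0$ forces $\eta=1$, and (5) is the paraboloid condition behind ONS. It shows that the usual tunings are necessary:

- For unprojected ONS with $D\le B$, take $z=-D$ and let $u\downarrow z$. The regret is linear whenever $\gamma$ exceeds the exp-concavity constant $e^{-D}$.
- For the damped EKF, the regret is linear whenever $\gamma\ge4/B$. For large $B$ this matches, up to a constant factor, the damping $1/(1+B)$ in the surrogate losses of Jézéquel et al. (2020).

## 4 Proof of Theorem 5

We follow the Gram matrix of the iterate and the comparator in the metric $P_t^{-1}$. Its positivity constrains the adversary (Section 4.1). To first order in $n$, there is no other constraint (Section 4.2). Section 4.3 combines the two facts.

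### 4.1 Bounding the regret with the Gram matrix

Let $e_1,e_2$ be the canonical basis of $\mathbb R^2$. Let $M_t$ be the $d\times2$ matrix with columns $\theta_t$ and $\theta$, and put
$$G_t=M_t^TP_t^{-1}M_t\succeq0,\qquad v_t=M_t^Tx_t=(z_t,u_t)^T .$$

**Lemma 8.** *With $r_t=q_t^2h_t/(1+w_th_t)$,*
$$G_{t+1}-G_t=w_tv_tv_t^T+q_t(e_1v_t^T+v_te_1^T)+r_te_1e_1^T. \tag{6}$$
*If $D<\infty$, there is a constant $C_0$ such that $\|G_{t+1}-G_t-A(v_t)\|\le C_0h_t$ whenever $v_t\in K$ and $h_t\le p_1$.*

**Proof.** We have $M_{t+1}=M_t+q_tP_{t+1}x_te_1^T$. The Sherman–Morrison formula gives $P_{t+1}x_t=P_tx_t/(1+w_th_t)$. Expanding $M_{t+1}^TP_{t+1}^{-1}M_{t+1}$ yields (6). For $v=(z,u)^T$ we have $A(v)=w(z)vv^T+q(z)(e_1v^T+ve_1^T)$, so the second claim follows from Assumption 1. ∎

The next two lemmas are proved in Appendix B. The first is Lagrange duality. The second controls the last term of (6) when the margins are unbounded.

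**Lemma 9.** *Let $D\in(0,\infty]$. Some finitely supported probability measure $\mu_0$ on $K$ satisfies $\mu_0(A)\succ0$. If $\Psi(B,D)<\infty$, there is a matrix $\Lambda\succeq0$ such that*
$$f(v)+\operatorname{tr}(\Lambda A(v))\le\Psi(B,D)\qquad\text{for all }v\in K. \tag{7}$$

**Lemma 10.** *For the EKF, $\sum_{t\le n}r_t=O(n/\log n)$ uniformly over all sequences.*

### 4.2 Prescribing the margins

**Proposition 11.** *Let $d\ge2$, $D<\infty$ and $0<\varepsilon<1/4$. Let $v^{(1)},\ldots,v^{(k)}\in[-D,D]\times(-B,B)$ satisfy $\sum_iA(v^{(i)})\succeq0$. Take $\theta=(B,0,\ldots,0)^T$. There is $D_\theta<\infty$ such that, for all large $n$, some sequence with $\|x_t\|\le1$ has the following properties.*

- *Throughout the run, $|z_t|\le D$ and $\|\theta_t\|\le D_\theta$.*
- *From time $t_0=2\lfloor\varepsilon n\rfloor+1$ to time $n$, the pairs $v_t$ run cyclically through the list.*

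**Proof.** We use only two coordinates, so we may assume $d=2$. When $M_t$ is invertible, any pair of margins $v$ is obtained by playing $x_t=M_t^{-T}v$. We must keep $M_t$ invertible and $\|x_t\|\le1$.

The construction uses a scale $L\ge2$, which is fixed at the end and does not depend on $n$. The constants $c_0,C_1,\ldots,C_4$ below depend on neither $L$ nor $n$. Let $\underline w,\overline w,\underline q,\overline q$ be positive lower and upper bounds for $w$ and $q$ on $[-D,D]\times[0,p_1]$. Choose $\zeta\in(0,1]$ with $2\zeta\le D$ and $\overline qp_1\zeta\le1$. Write $\theta_t=(\alpha_t,\beta_t)^T$ and $N=\lfloor\varepsilon n\rfloor$.

*Step 1: preparation.* For $t\le N$, play $x_t=\zeta e_1$ if $\alpha_t\le0$, and $x_t=-\zeta e_1$ otherwise. For $N<t\le2N$, play $x_t=(\zeta/L)e_2$ if $\beta_t\le L$, and $x_t=-(\zeta/L)e_2$ otherwise.

The matrix $P_t$ stays diagonal. By induction, each step has length at most $1$, and
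$$|\alpha_t|\le1,\qquad0\le\beta_t\le L+1,\qquad|z_t|\le2\zeta\le D .$$
The $i$-th step of the second stage has length at least $\underline q\zeta/\big(L(p_1^{-1}+i\overline w)\big)$. This series diverges, so $\beta_t$ passes $L$ within a number of steps independent of $n$. It then stays in $[L-1,L+1]$. For large $n$, we therefore have $\beta_{t_0}\ge L/2$ and
$$P_{t_0}^{-1}\succeq\underline w\zeta^2N\operatorname{diag}(1,L^{-2}).$$
It follows that, for all real $a,b$,
$$(a,b)\,G_{t_0}\,(a,b)^T\ge\underline w\zeta^2N\Big((a\alpha_{t_0}+bB)^2+\frac{a^2}{4}\Big).$$
Since $b^2B^2\le2(a\alpha_{t_0}+bB)^2+2a^2$, we obtain $G_{t_0}\succeq2c_0nI$ for some $c_0>0$.

*Step 2: the cycle is well defined.* For $t\ge t_0$, let $v_t$ be the next element of the list and play $x_t=M_t^{-T}v_t$. We show by induction that
$$G_t\succeq c_0nI,\qquad t_0\le t\le n+1, \tag{8}$$
which makes $M_t$ invertible. Suppose that (8) holds up to time $t\le n$. For $t_0\le s\le t$ and $n$ large,
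$$h_s=v_s^TG_s^{-1}v_s\le C_1/n\le p_1 .$$
Lemma 8 does not require $\|x_s\|\le1$, so it gives
$$G_{t+1}\succeq G_{t_0}+\sum_{s=t_0}^tA(v_s)-C_0C_1I .$$
Each complete cycle contributes a positive semidefinite matrix to the sum, and fewer than $k$ terms remain. Thus $G_{t+1}\succeq(2c_0n-C_2)I$. This proves (8) for large $n$.

*Step 3: the features are bounded.* Since $P_tx_t=M_tG_t^{-1}v_t$, the update can be written
$$M_{t+1}=M_t(I+\Gamma_t),\qquad\Gamma_t=\frac{q_t}{1+w_th_t}\,G_t^{-1}v_te_1^T .$$
By (8), $\|\Gamma_t\|\le C_3/n\le1/2$. Hence $M_t=M_{t_0}\Pi_t$, where both $\Pi_t$ and $\Pi_t^{-1}$ have norm at most $e^{2C_3}$. This bounds the iterates independently of $n$. It also gives $M_{t_0}^Tx_t=\Pi_t^{-T}v_t$, and so $|\theta_{t_0}^Tx_t|\le C_4$.

The first coordinate of $x_t$ equals $u_t/B$. Its absolute value is at most some $\nu<1$ that depends only on the list and $B$. Because $|\alpha_{t_0}|\le1$ and $\beta_{t_0}\ge L/2$, the second coordinate has absolute value at most $2(C_4+1)/L$. We now fix $L$ so large that
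$$\nu^2+4(C_4+1)^2/L^2\le1 .$$
Then $\|x_t\|\le1$ for all large $n$, and we may take $y_t=1$ and $X_t=x_t$. ∎

### 4.3 Proof of Theorem 5 and Corollary 7

**Part (a).** Consider a sequence with $|z_t|\le D$. Then $v_t\in K$, $h_t\le p_1$ and $\underline w\le w_t\le\overline w$. The usual determinant argument (Cesa-Bianchi and Lugosi, 2006, Chapter 11) gives
$$\sum_{t\le n}\log(1+w_th_t)=\log\frac{\det P_1}{\det P_{n+1}}\le d\log(1+np_1\overline w). \tag{9}$$
By concavity, $\log(1+w_th_t)\ge(h_t/p_1)\log(1+\underline wp_1)$. Hence $\sum_th_t\le Cd\log(1+n)$. Summing (7) and applying Lemma 8, we get
$$R_n(\theta)\le n\Psi(B,D)+\operatorname{tr}(\Lambda G_1)-\operatorname{tr}(\Lambda G_{n+1})+C_0\operatorname{tr}(\Lambda)\sum_{t\le n}h_t .$$
The claim follows because $\operatorname{tr}(\Lambda G_{n+1})\ge0$ and $G_1=\operatorname{diag}(0,\|\theta\|^2/p_1)$.

**Part (b).** Take a feasible $\mu$ with $\mu(f)>\rho$. After mixing in a small amount of $\mu_0$, we have both $\mu(f)>\rho$ and $\mu(A)\succ0$. These strict inequalities survive small perturbations. We may therefore assume that the atoms satisfy $|u|<B$ and have rational weights.

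Then $\mu$ is the empirical measure of a list of some length $k$, to which Proposition 11 applies. All but at most $2\varepsilon n+k$ steps belong to complete cycles, so
$$R_n(\theta)\ge n\mu(f)-(4\varepsilon n+2k)\max_K|f| .$$
This exceeds $\rho n$ when $\varepsilon$ is small and $n$ is large.

**Part (c).** Our measures have finite support, so $\Psi(B,\infty)=\sup_{D<\infty}\Psi(B,D)$. The lower bound thus follows from (b). For the upper bound, Proposition 6 shows that $\Psi(B,\infty)$ is finite, so Lemma 9 applies. For the EKF, (6) reads $G_{t+1}-G_t=A(v_t)+r_te_1e_1^T$. Summing (7) gives
$$R_n(\theta)\le n\Psi(B,\infty)+\frac{\Lambda_{22}B^2}{p_1}+\Lambda_{11}\sum_{t\le n}r_t ,$$
and Lemma 10 concludes the proof. ∎

**Proof of Corollary 7.** By Theorem 5, each of the first two conditions is equivalent to $\Psi(B,D)=0$. Let $\Lambda_\eta=\frac\eta2(e_1-e_2)(e_1-e_2)^T$. Inequality (5) says exactly that $f+\operatorname{tr}(\Lambda_\eta A)\le0$ on $K$. It therefore implies $\mu(f)\le0$ for every feasible $\mu$.

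Conversely, suppose that $\Psi(B,D)=0$, and take $\Lambda$ from Lemma 9. Put $e=e_1+e_2$. For $u=z$ with $|z|\le\min(B,D)$, inequality (7) becomes
$$w(z)z^2\,e^T\Lambda e+2q(z)z\,e_1^T\Lambda e\le0 .$$
Divide by $|z|$ and let $z\to0$ from each side. This gives $e_1^T\Lambda e=0$, and the inequality then gives $e^T\Lambda e\le0$. Since $\Lambda\succeq0$, we get $\Lambda e=0$. Hence $\Lambda=\Lambda_\eta$ for some $\eta\ge0$, which proves (5).

Finally, take $z=0$ in (5). Tangency at $u=0$ forces $\eta=1/(2q(0))$. Since $\ell(u)=\log2-u/2+\log\cosh(u/2)$, the choice $u=B$ gives
$$\frac{w(0)}{4q(0)}B^2\le\log\cosh\frac B2<\frac B2 .$$
So (5) requires $B<2q(0)/w(0)$. ∎

## 5 Conclusion and future work

The adversarial guarantee of SOS does not extend to the EKF, and it requires all but a logarithmic factor of the Hessian evaluations of SOS. Changing the coefficients of the EKF gives logarithmic regret on a given ball exactly when the paraboloid condition holds, and no fixed choice works on all balls.

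Our class does not include coefficients that vary with time or with the history, active projections, or combinations of several step sizes such as MetaGrad (van Erven and Koolen, 2016). Our hard sequences depend on the horizon, and the rate in Theorem 5 may be approached only for very large $n$. The exact rate in dimension one remains open, as does the logarithmic gap between Theorem 1 and Proposition 4.

## References

- A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis (2026). Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373.
- B. Bercu, A. Godichon-Baggioni and B. Portier (2020). An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. *SIAM J. Control Optim.* 58.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games.* Cambridge University Press.
- J. de Vilmarest and O. Wintenberger (2019). Logarithmic regret for parameter-free online logistic regression. arXiv:1902.09803.
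- J. de Vilmarest and O. Wintenberger (2021). Stochastic online optimization using Kalman recursion. *JMLR* 22.
- Y. Drori and M. Teboulle (2014). Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145.
- L. Fahrmeir (1992). Posterior mode estimation by extended Kalman filtering for multivariate dynamic generalized linear models. *JASA* 87.
- D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan (2018a). Logistic regression: the importance of being improper. *COLT*.
- D. Foster, A. Rakhlin and K. Sridharan (2018b). Online learning: sufficient statistics and the Burkholder method. *COLT*.
- E. Hazan, A. Agarwal and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- E. Hazan, T. Koren and K. Levy (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.
- R. Jézéquel, P. Gaillard and A. Rudi (2020). Efficient improper learning for online logistic regression. *COLT*.
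- M. Kaess, H. Johannsson, R. Roberts, V. Ila, J. Leonard and F. Dellaert (2012). iSAM2: incremental smoothing and mapping using the Bayes tree. *Int. J. Robotics Research* 31.
- J. Lee, J. Choi, D. Kim and M. Chae (2026). Bayesian online learning in the one-pass regime. arXiv:2604.27442.
- A. Megretski and S. Treil (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3.
- I. Ohn (2026). Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706.
- M. Opper (1998). A Bayesian approach to on-line learning. In *On-line Learning in Neural Networks.* Cambridge University Press.
- T. van Erven and W. Koolen (2016). MetaGrad: multiple learning rates in online learning. *NeurIPS*.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Details for Section 2

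We use the elementary bounds
$$0\le\frac14-\sigma'(a)\le\frac{a^2}{16},\qquad\Big|\sigma(a)-\frac12-\frac a4\Big|\le\frac{|a|^3}{48},\qquad\sum_{s\ge1}s^{-4/3}\le4 .$$

**Proof of Lemma 2.** Let $U_t=(\lambda+(t-1)/4)a_t-\frac12\sum_{s<t}y_s$. Then $U_1=0$, and (1) gives
$$U_{r+1}-U_r=\Big(\lambda+\frac r4-H_r\Big)\Delta_r+\frac12+\frac{a_r}4-\sigma(a_r).$$
Suppose that $|a_r|\le r^{-2/3}$ for all $r\le t$, where $t\le m$. Since $\tau(s,r)\ge s$, we have $0\le\lambda+r/4-H_r\le1/4$ for $r\le t$. In particular $H_r\ge r/4$, so
$$|U_{r+1}-U_r|\le\frac1r+\frac1{48r^2}.$$
Summing, and using $|\sum_{s\le t}y_s|\le1$ and $\lambda\ge\lambda_0$, we get
$$|a_{t+1}|\le\frac{2+\log t}{\lambda+t/4}\le(t+1)^{-2/3}.$$
This completes the induction for the first phase.

Now let $m<t\le n$, and suppose that $|a_r|\le1$ for $r\le t$. Since $\sigma'(1)>1/6$, we have $m/6\le H_t\le\lambda+n/4$. The numerator in (1) lies in $[\sigma(-1),1]$, and $\sigma(-1)>1/4$. Hence $1/n\le\Delta_t\le6/m$ for large $n$. As $n-m\le m/12$, it follows that $|a_{t+1}|\le|a_{m+1}|+1/2\le1$. ∎

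**Proof of Lemma 3.** We first show that
$$\sigma'(a_\tau)+\frac{\tau^{-4/3}}{16}\ge\sigma'(a_t)\qquad\text{for }\tau\le t\text{ and }m<t\le n. \tag{10}$$
If $\tau>m$ and $a_\tau\ge0$, this holds because $a_\tau\le a_t$. If $\tau\le m$, then $|a_\tau|\le\tau^{-2/3}$. If $\tau>m$ and $a_\tau<0$, then $|a_\tau|\le|a_{m+1}|\le n^{-2/3}\le\tau^{-2/3}$ for large $n$. In the last two cases, the left side of (10) is at least $1/4$.

Since $\tau(s,t)\ge s$, every term on the right of
$$E_t+\frac14\ge\sum_{s\le t}\Big(\omega_{s,t}+\frac{s^{-4/3}}{16}-\sigma'(a_t)\Big)$$
is nonnegative. This proves the first claim.

Let $T=m+j+1$ and $J=\{T,\ldots,T+j-1\}$. By Lemma 2, $a_t\in[\delta/2,1]$ on $J$ for large $n$. Let $c_1>0$ be the minimum of $-\sigma''$ on this interval. For $t\in J$, put $\bar\tau(s,t)=\max(\tau(s,t),T)$. By (10), the term of index $s$ is at least
$$\sigma'(a_{\bar\tau(s,t)})-\sigma'(a_t)\ge\frac{c_1}n\big(t-\bar\tau(s,t)\big).$$

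Fix $s\le m$, and let $k_s$ be the number of times $t\in J$ with $s\in I_t$. These times cut $J$ into at most $k_s+1$ intervals. On each interval, $t-\bar\tau(s,t)$ takes the values $0,1,2,\ldots$ in turn. The Cauchy–Schwarz inequality gives
$$\sum_{t\in J}\big(t-\bar\tau(s,t)\big)\ge\frac{j^2}{2(k_s+1)}-\frac j2 .$$
Each $s\le m$ also belongs to $I_s$, so $\sum_{s\le m}(k_s+1)\le W$. A second application of Cauchy–Schwarz yields
$$\sum_{t\in J}\Big(E_t+\frac14\Big)\ge\frac{c_1}n\Big(\frac{j^2m^2}{2W}-\frac{jm}2\Big).$$
Both $j$ and $m$ are of order $n$, which proves the second claim. ∎

**Proof of Proposition 4.** We adapt the argument of de Vilmarest and Wintenberger (2019) for SOS. Let
$$F_t(\vartheta)=\frac{\|\vartheta\|^2}{2p_1}+\sum_{s\le t}\ell(\vartheta^Tx_s),\qquad S_t=\nabla F_{t-1}(\theta_t),\qquad g_t=\ell'(z_t)x_t ,$$
and $\Phi_t=F_{t-1}(\theta_t)+S_t^T(\theta-\theta_t)$. We have $\Phi_1=0$. Convexity gives $\Phi_{n+1}\le F_n(\theta)$ and
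$$\Phi_{t+1}-\Phi_t\ge\ell(z_t)-g_t^TP_{t+1}g_t+(S_{t+1}-S_t)^T(\theta-\theta_{t+1}).$$
With $Q=\sum_tg_t^TP_{t+1}g_t$, it follows that
$$R_n(\theta)\le\frac{B^2}{2p_1}+Q+(B+D_\theta)\sum_{t\le n}\|S_{t+1}-S_t\|. \tag{11}$$

Put $\delta_{s,t}=(\theta_{t+1}-\theta_t)^Tx_s$ for $s\le t$. The update rule gives
$$S_{t+1}-S_t=\sum_{s\le t}\big(\ell'(\theta_{t+1}^Tx_s)-\ell'(\theta_t^Tx_s)-\omega_{s,t}\delta_{s,t}\big)x_s .$$
Since $|\ell'''|\le1$, the threshold rule ensures $|\omega_{s,t}-\ell''(\theta_t^Tx_s)|\le\varepsilon$. Hence
$$\|S_{t+1}-S_t\|\le\sum_{s\le t}\big(\delta_{s,t}^2+\varepsilon|\delta_{s,t}|\big).$$

Let $\kappa=\ell''(D_\theta)$ and $V_t=P_1^{-1}+\sum_{s\le t}x_sx_s^T$. Then $P_{t+1}^{-1}\succeq\kappa V_t$. The determinant argument gives
$$Q\le\kappa^{-1}\sum_tx_t^TV_t^{-1}x_t\le\kappa^{-1}d\log(1+np_1).$$
The same matrix inequality gives $\sum_{s\le t\le n}\delta_{s,t}^2\le Q/\kappa$, and therefore $\sum_{s\le t\le n}|\delta_{s,t}|\le n\sqrt{Q/\kappa}$. Substituting in (11) proves the regret bound.

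Between two consecutive evaluations of the index $s$, its margin moves by more than $\varepsilon$. Thus $W\le n+\varepsilon^{-1}\sum_{s\le t\le n}|\delta_{s,t}|$, which proves the bound on the work. ∎

## Appendix B. Details for Sections 3 and 4

**Proof of Lemma 9.** Fix $0<z<D$, and let $\mu_0$ be uniform on the two points $(z,\pm B/2)$. Then $\mu_0(A)$ is diagonal with positive entries.

Let $\mathcal C$ be the set of pairs $(Y,r)$, with $Y$ a symmetric $2\times2$ matrix, such that $Y\preceq\mu(A)$ and $r\le\mu(f)$ for some finitely supported probability measure $\mu$ on $K$. This set is convex. By the definition of $\Psi=\Psi(B,D)$, the point $(0,\Psi)$ is not interior to it. Hence there is $(\Lambda,b)\ne0$ with
$$\operatorname{tr}(\Lambda Y)+br\le b\Psi\qquad\text{on }\mathcal C .$$
The set $\mathcal C$ is stable under decreasing $Y$ or $r$, so $\Lambda\succeq0$ and $b\ge0$. If $b=0$, then $\operatorname{tr}(\Lambda\mu_0(A))\le0$, which forces $\Lambda=0$, a contradiction. We may thus normalize $b=1$. Taking point masses for $\mu$ gives (7). ∎

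**Proof of Lemma 10.** Fix $b>0$, and let $N_b$ be the number of times $t\le n$ with $z_t<-b$. The upper left entry of $A$ is $\sigma'(z)z^2+2z\sigma(-z)$. It is at most $2$ for every $z$, and at most $2-b$ for $z<-b$. Since $r_t\le p_1$, equation (6) gives
$$0\le(G_{n+1})_{11}\le(2+p_1)n-bN_b .$$
When $z_t\ge-b$, we have $q_t^2/w_t=e^{-z_t}\le e^b$, so $r_t\le e^b\log(1+w_th_t)$. Inequality (9) holds here with $\overline w=1/4$. Therefore
$$\sum_{t\le n}r_t\le\frac{p_1(2+p_1)n}{b}+e^bd\log(1+np_1/4).$$
Take $b=\frac12\log n$. ∎

**Proof of Proposition 6.** Write $\Psi=\Psi(B,\infty)$ and $\psi(u)=u^2/8-\log\cosh(u/2)$. The function $\psi$ is even and strictly increasing on $[0,\infty)$, and $\psi(u)\sim u^4/192$ at $0$.

*Upper bounds.* For real $a$, let
$$T_a(z)=\ell(z)+\ell'(z)(a-z)+\tfrac12\ell''(z)(a-z)^2 .$$
Its derivative in $z$ is $\frac12\ell'''(z)(a-z)^2$, and $\ell'''(z)$ has the sign of $-z$. Hence $T_a(z)\le T_a(0)=\log2-a/2+a^2/8$.

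For real $c$, the matrix $\Lambda=\frac12(e_1-ce_2)(e_1-ce_2)^T$ satisfies $\ell(z)+\operatorname{tr}(\Lambda A(z,u))=T_{cu}(z)$. Integrating against a feasible measure gives
$$\Psi\le\log2-\min_{|u|\le B}\chi_c(u),\qquad\chi_c(u)=\ell(u)+\frac{cu}2\Big(1-\frac{cu}4\Big). \tag{12}$$
The choice $c=0$ gives $\Psi<\log2$. The choice $c=1$ gives $\Psi\le\psi(B)$.

For large $B$, put $\delta=(\log B)/B$ and $c=4(1-\delta)/B\le1/2$. Define $u_0$ by $\ell(u_0)=2\delta$, so that $u_0\sim\log B$. We bound $\chi_c$ on three intervals.

- On $[-B,0]$, we have $\chi_c(u)\ge\log2+|u|/2-c|u|\ge\log2$.
- On $[0,u_0]$, we have $\chi_c(u)\ge\ell(u)\ge2\delta$.
- On $[u_0,B]$, the concave function $\frac{cu}2(1-\frac{cu}4)$ is at least the smaller of its endpoint values. Both are $(2+o(1))\delta$.

Thus (12) gives $\Psi\le\log2-(2+o(1))\delta$.

*Lower bound for $B\le4$.* Put masses $(1\pm B/4)/2$ at $(0,\pm B)$, and mass $\pi=B(1+e^B)/8$ at $(B,B)$. Note that $\pi q(B)B=B^2/8$. Before normalization, the integral of $A$ is
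$$\begin{pmatrix}0&B^2/8\\B^2/8&B^2/4\end{pmatrix}+\begin{pmatrix}B^2/4&B^2/8\\B^2/8&0\end{pmatrix}+\pi w(B)B^2\begin{pmatrix}1&1\\1&1\end{pmatrix}\succeq0,$$
and the integral of $f$ is $\psi(B)$. Consequently,
$$\frac{\psi(B)}{1+B(1+e^B)/8}\le\Psi\le\psi(B).$$
This proves the equivalent as $B\to0$. Since $\Psi$ is nondecreasing in $B$, it also proves positivity for all $B>0$.

*Lower bound for large $B$.* Keep $\delta=(\log B)/B$. Under $\mu$, let $u=B$ with probability $\delta$ and $u=\log B$ otherwise. Then $\mu(u)^2/\mu(u^2)\le4\delta$. Let $z$ take the constant value
$$\zeta=2\big((1-4\delta)^{-1/2}-1\big)\sim4\delta .$$
The diagonal entries of $\mu(A)$ are positive. Since $w(\zeta)/q(\zeta)=\sigma(\zeta)$, its determinant is nonnegative exactly when
$$1-\big(1+\zeta\sigma(\zeta)\big)^{-2}\ge\frac{\mu(u)^2}{\mu(u^2)} .$$
As $\sigma(\zeta)\ge1/2$, the left side is at least $4\delta$. So $\mu$ is feasible, and
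$$\Psi\ge\ell(\zeta)-\ell(\log B)\ge\log2-\frac\zeta2-\frac1B=\log2-(2+o(1))\delta .$$
This matches the upper bound. ∎
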